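# Approximate Strategyproofness and Proportional Fairness in Obnoxious Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic mechanisms that place one obnoxious facility on an interval. For $n\ge2$ agents, no strategyproof mechanism approximates Individual Fair Share (IFS). We determine, up to logarithmic factors, how far strategyproofness must be relaxed to restore fairness, measured by the largest factor $\rho$ that an agent can gain by misreporting. Every 2-IFS mechanism has $\rho=\Omega(n)$. For fixed $\epsilon\in(0,1]$, every $(2+\epsilon)$-IFS mechanism has $\rho=\Omega(\log n/\log\log n)$. We achieve $\rho=O(\log n)$ at this level of fairness, even for coalitions and for the stronger axiom of Proportional Fairness. For every fixed $\rho>1$, the best fairness approximation is bounded above and below by positive powers of $n$. Finally, for fixed $n\ge2$ and $\rho\to1$, it is $\Theta((\rho-1)^{-\lfloor\log_2 n\rfloor})$.

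## 1 Introduction

In the *obnoxious facility location problem (OFLP)*, $n$ agents report locations in $[0,1]$, and a mechanism chooses a site for a facility that they all want to avoid. Lam et al. [2023] introduced proportional fairness axioms for this problem. The weakest, $\alpha$-IFS, keeps the facility at least $\frac1{\alpha n}$ from each agent, and can be met on all profiles exactly when $\alpha\ge2$. They also showed that no deterministic strategyproof mechanism satisfies it for any $\alpha$, and suggested looking at weaker forms of strategyproofness.

That impossibility leaves open how profitable a lie has to be. Call a mechanism $\rho$-strategyproof if no agent can multiply its utility by more than $\rho$ by misreporting. Every $\alpha$-IFS mechanism is trivially $\alpha n$-strategyproof, and the impossibility only excludes $\rho=1$.

As an example, take agents at $0.1$, $0.51$ and $0.6$. Suppose we select the less crowded half of the interval and use its endpoint farther from the agent in it. The facility goes to $0.5$. The agent at $0.51$ can move it to $1$ by reporting $0.4$, gaining a factor of $49$. If we instead use the endpoints of $[0,0.4]$ and $[0.6,1]$, the facility goes to $0.4$, and the same lie gains a factor below $5$. Leaving a gap thus limits manipulation, but uses up space that fairness needs. We show that every mechanism pays such a cost, and that the cost compounds over many length scales.

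**Contributions**

- We prove a lower bound for all deterministic mechanisms, with no anonymity or continuity assumption. It shows that a constant $\rho$ forces $\alpha$ to be polynomial in $n$, and that a constant $\alpha$ forces $\rho=\Omega(\log n/\log\log n)$.
- We show that 2-IFS forces $\rho=\Omega(n)$, so no mechanism with the optimal fairness guarantee beats the trivial bound by more than a constant factor.
- We give two mechanisms that are $\rho$-group strategyproof and satisfy $\alpha$-Proportional Fairness ($\alpha$-PF). The first has polynomial $\alpha$ for every fixed $\rho>1$. The second has $\alpha=2+\epsilon$ and $\rho=O(\epsilon^{-1}\log n)$ for $\epsilon\in(0,1]$.
- For fixed $n\geq 2$, we find the exact order at which fairness is lost as $\rho\to1$.

Table 1 summarizes the results. The first and last rows are tight up to constant factors. The middle rows leave gaps of $\log\log n$ in $\rho$ and $\log\rho$ in the exponent, which we do not close. Proofs missing from the main text are in the appendix.

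**Table 1.** Bounds for deterministic mechanisms, with $k=\lfloor\log_2n\rfloor$.

| Regime | Necessary, even for IFS and single deviations | Achievable, even for PF and coalitions |
|---|---|---|
| $\alpha=2$ | $\rho>(n-7)/9$ (Cor. 1) | $\rho=2n$ (Cor. 1) |
| $\alpha=2+\epsilon$, fixed $\epsilon\in(0,1]$ | $\rho=\Omega\big(\frac{\log n}{\epsilon\log\log n}\big)$ (Cor. 2) | $\rho=O\big(\frac{\log n}{\epsilon}\big)$ (Thm. 4) |
| Fixed $\rho\ge2$ | $\alpha\ge n^{\Omega(1/(\rho\log\rho))}$ (Cor. 2) | $\alpha=2\rho\, n^{2/\rho}$ (Thm. 2) |
| Fixed $n\ge2$, $\rho\to1$ | $\alpha=\Omega((\rho-1)^{-k})$ (Thm. 3) | $\alpha=O((\rho-1)^{-k})$ (Thm. 2) |

**Related Work**

Mechanism design for the OFLP began with Cheng et al. [2013]. Deterministic strategyproof mechanisms have at most two possible outcomes [Ibara and Nagamochi, 2012; Feigenbaum and Sethuraman, 2014], which is the source of the impossibility above. Chan et al. [2025] study exact strategyproofness for a range of welfare objectives, including minimum utility. The fairness axioms we use were adapted by Lam et al. [2023] from the classic facility location problem [Aziz et al., 2021].

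The closest work on incentives is by Oomine et al. [2017], who introduced the multiplicative relaxation of group strategyproofness for the OFLP. They trade it off against utilitarian welfare for mechanisms with two candidate sites. Such mechanisms fail IFS when an agent sits on each site. The observation that an agent near the midpoint of two sites gains little from swapping them underlies their work, and each round of our mechanisms uses a form of it. Multiplicative relaxations have also been studied for two-facility location [Fullerton et al., 2025] and, under the name *incentive ratio*, for fair budget division [Aziz et al., 2026]. We know of no earlier bounds for IFS in the OFLP between the two trivial extremes.

Descending into a sparse subinterval, while tolerating a slightly higher density at each scale, is an idea from list labeling [Itai et al., 1981]. Lower bounds for that problem also build up density across scales [Bulánek et al., 2012]. The overflow functions in Section 5 are the usual workload functions of a queue. We use no results from these areas.

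## 2 Model

There is a set $N=\{1,\dots,n\}$ of agents, with $n\ge2$. A location profile is a vector $x\in[0,1]^n$, not necessarily sorted. A *mechanism* is a map $f:[0,1]^n\to[0,1]$, so all mechanisms in this paper are deterministic. Agent $i$ has utility $u(y,x_i)=|y-x_i|$ for a facility at $y$. Given profiles $x$ and $x'$, we call $i$ a *deviator* if $x_i'\ne x_i$.

**Definition 1 (Approximate Strategyproofness).** Let $\rho\ge1$. A mechanism $f$ is *$\rho$-group strategyproof ($\rho$-GSP)* if for all profiles $x\ne x'$, some deviator $i$ has
$$u(f(x'),x_i)\le\rho\, u(f(x),x_i).$$
It is *$\rho$-strategyproof ($\rho$-SP)* if this holds whenever there is exactly one deviator.

## 3 Proportional Fairness Axioms

The following axioms are from Lam et al. [2023]. A mechanism satisfies an axiom if its output does so on every profile.

**Definition 2.** Given a profile $x$, a location $y$ satisfies

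- *$\alpha$-Individual Fair Share ($\alpha$-IFS)* if $u(y,x_i)\ge\frac1{\alpha n}$ for all $i\in N$;
- *$\alpha$-Unanimous Fair Share ($\alpha$-UFS)* if $u(y,x_i)\ge\frac{|S|}{\alpha n}$ for every set $S$ of co-located agents and all $i\in S$;
- *$\alpha$-Proportional Fairness ($\alpha$-PF)* if $u(y,x_i)\ge\frac{|S|}{\alpha n}-(\max_{j\in S}x_j-\min_{j\in S}x_j)$ for every $S\subseteq N$ and all $i\in S$.

PF implies UFS, which implies IFS. Our lower bounds assume only IFS and our mechanisms satisfy PF, so every result applies to all three axioms. Lam et al. [2023] prove that every profile has a 2-PF location.

## 4 Fairness under Approximate Strategyproofness

### 4.1 Lower Bound

We build arrangements of agents that the facility cannot enter. The simplest is an evenly spaced row. We then show that any such arrangement can be thinned out and still exclude the facility at a coarser scale.

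Divide $[0,1]$ into $K$ closed *blocks* of equal length, numbered from left to right. A *pattern* $P$ is a nonempty finite multiset of points in $(0,1)$. Its *copy* in block $j$ is the multiset $\{(j-1+t)/K:t\in P\}$. A block is *full* in a profile if the multiset of reports contains this copy.

**Definition 3 (Barrier).** A pattern $P$ is a *$K$-barrier* for $f$ if, whenever $f(x)$ lies in block $j$, some existing block among $j-1$, $j$ and $j+1$ is not full in $x$.

To thin out a barrier, we delete two distant copies and add one spare copy between them. The facility must be near one of the two resulting holes. We slide that hole towards the spare by moving agents close to the facility. These agents have low utility, so none of their moves can send the facility as far as the other hole. When the hole reaches the spare, we fill it.

**Lemma 1.** *Let $f$ be $\rho$-SP and let $M\ge9\rho+8$ be an integer. If $f$ has a $KM$-barrier $P$, then it has a $K$-barrier of size $(M-1)|P|$.*

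*Proof.* Let $R=\lceil3\rho\rceil$, so that $R\ge3$ and $M\ge3R+5$. Call the $K$ blocks *large* and the $KM$ blocks *small*. Set
$$a=2,\qquad p=R+4,\qquad b=2R+6.$$
Define a pattern $P'$ on a large block by placing no copy of $P$ in its small blocks $a$ and $b$, two copies in small block $p$, and one copy in each other small block (Figure 1). Then $|P'|=(M-1)|P|$.

```
small block    1   a   3  ...   p   ...   b  ...  M
copies of P    1   0   1  ...   2   ...   0  ...  1
                   ----------->   <--------
```

**Figure 1.** The pattern $P'$. Either hole can be slid to the spare copy.

Suppose $P'$ is not a $K$-barrier. Then for some profile $x$, the facility lies in a large block that is full, as are its existing neighbours. Number the small blocks of this large block $1,\dots,M$. Extend the numbering to $1-M,\dots,2M$, ignoring blocks outside $[0,1]$. Assign separate agents to each copy of $P$ required in these large blocks. No other agent will move.

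Call a small block a *hole* if its index is congruent to $a$ or $b$ modulo $M$. Every other small block in our range is full. The only holes among $0,\dots,M+1$ are $a$ and $b$. Since $P$ is a barrier, $f(x)$ lies in a small block within one of $a$ or within one of $b$.

The indices within $R+1$ of $\{a+1,\dots,p\}$ form the set $W=\{2-R,\dots,2R+5\}$. Its only hole is $a$, because $b-M\le1-R$. Likewise, the indices within $R+1$ of $\{p,\dots,b-1\}$ are $3,\dots,3R+6$, and the only hole among them is $b$, because $a+M\ge3R+7$. The two cases are therefore mirror images, and we assume that $f(x)$ lies in one of the blocks $a-1,a,a+1$.

We modify the profile in phases $h=a,\dots,p-1$. In phase $h$, we move the agents of one copy of $P$ in block $h+1$, one at a time, to the corresponding points of block $h$. Throughout phase $h$, every block of $W$ other than $h$ and $h+1$ is full.

We claim that throughout phase $h$, the facility lies in blocks $h-1,\dots,h+2$. This holds at the start of phase $a$. Suppose it holds before some move. The moving agent is in the interior of block $h+1$, so its utility is at most three small block lengths. Treat the current profile as truthful and the move as a misreport. By $\rho$-SP, the new facility is at most $3\rho\le R$ block lengths from the agent's old position. It thus lies in a block with index within $R$ of $h+1$.

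Since $P$ is a barrier, some block within one of that block is not full. This non-full block belongs to $W$, so it is $h$ or $h+1$, and the facility is again in blocks $h-1,\dots,h+2$. After the last move of the phase, block $h$ is full. The non-full block is then $h+1$, and the facility lies in blocks $h,\dots,h+2$. This proves the claim for phase $h$ and for the start of the next phase.

In the final phase, block $h+1=p$ remains full because it started with two copies. After the last move, every block of $W$ is full. This contradicts the existence of the non-full block found above. ∎

Each application of Lemma 1 saves a $1/M$ fraction of the agents, and these savings multiply.

**Lemma 2.** *Let $f$ be $\rho$-SP and $\alpha$-IFS. Let $M\ge9\rho+8$, $J\ge1$ and $t\ge0$ be integers with $J(M-1)^t\le n$. Then $\alpha\ge2JM^t/n$.*

*Proof.* Let $K=JM^t$ and suppose that $\frac1{\alpha n}>\frac1{2K}$. By $\alpha$-IFS, the facility cannot lie in one of the $K$ blocks if an agent is at its centre. Hence $\{\frac12\}$ is a $K$-barrier. Applying Lemma 1 $t$ times gives a $J$-barrier of size $(M-1)^t$. There are enough agents to make all $J$ blocks full, and on such a profile the facility can lie in no block. This is a contradiction. ∎

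**Corollary 1.** *Every $\rho$-SP mechanism satisfying 2-IFS has $\rho>(n-7)/9$. There is a $2n$-GSP mechanism satisfying 2-PF.*

*Proof.* If $\rho\le(n-7)/9$, then Lemma 2 with $M=n+1$ and $J=t=1$ gives $\alpha\ge2(n+1)/n>2$. For the upper bound, choose any 2-PF location on each profile. Truthful utilities are at least $\frac1{2n}$, and no utility exceeds $1$. ∎

In particular, the welfare-optimal 2-IFS and 2-UFS mechanisms of Lam et al. [2023] allow gains of order $n$, and no redesign that keeps $\alpha=2$ can avoid this. For larger $\alpha$, we use many scales.

**Theorem 1.** *Let $f$ be $\rho$-SP and $\alpha$-IFS, and let $D=\lceil9\rho\rceil+7$. Then*
$$\alpha\ \ge\ 2\left(1+\frac1D\right)^{\log_Dn-3}.$$

*Proof.* We apply Lemma 2 with $M=D+1$. If $n<D$, then $t=0$ and $J=n$ give $\alpha\ge2$, which suffices. Otherwise take $t=\lfloor\log_Dn\rfloor-1$ and $J=\lfloor n/D^t\rfloor\ge D$. Then $n<(J+1)D^t\le(1+\frac1D)JD^t$, so
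$$\alpha\ge\frac{2J(D+1)^t}{n}\ge2\left(1+\frac1D\right)^{t-1}.$$
The claim follows since $t-1>\log_Dn-3$. ∎

**Corollary 2.** *Every mechanism that is $\rho$-SP and $\alpha$-IFS has*
$$\alpha\ge n^{1/((9\rho+9)\ln(9\rho+8))}.$$
*Moreover, if $\alpha>2$ is fixed and $n\to\infty$, then*
$$\rho\ge\left(\frac19-o(1)\right)\frac{\ln n}{\ln(\alpha/2)\,\ln\ln n}.$$

*Proof.* We have $16\le D<9\rho+8$, so $2(1+\frac1D)^{-3}\ge1$. Also $\ln(1+\frac1D)\ge\frac1{D+1}$. The first bound now follows from Theorem 1.

For the second, Theorem 1 gives $(D+1)\ln(\alpha/2)\ge\frac{\ln n}{\ln D}-3$. If $D\ge\ln n$, the claim is immediate for large $n$. Otherwise $\ln D\le\ln\ln n$, and the claim follows from $D+1<9\rho+9$. ∎

### 4.2 Upper Bound

We now apply the idea from the introduction recursively. Fix $\rho>1$, and let $q=\frac{\rho-1}{2\rho}$ and $k=\lfloor\log_2n\rfloor$. The mechanism maintains an interval $C_j$ of reports that still count, and an interval $I_j\subseteq C_j$ that will contain the facility.

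**Gapped Halving mechanism**

- Set $C_0=I_0=[0,1]$.
- For $j=1,\dots,k$:
  - Let $c_j$ be the midpoint of $I_{j-1}$. Split $C_{j-1}$ into the points at most $c_j$ and the points above $c_j$.
  - Let $C_j$ be the part containing fewer reports, choosing the left part in a tie.
  - Let $I_j$ be the closed interval of length $q^j$ at the corresponding end of $I_{j-1}$.
- At most $n/2^k<2$ reports lie in $C_k$. If there is one, output the endpoint of $I_k$ farther from it. If there is none, or in a tie, output the left endpoint.

Agents in the selected part cannot overturn the selection. Agents outside it may be able to, but they are already far from the facility.

**Theorem 2.** *For every $\rho>1$, the **Gapped Halving mechanism** is $\rho$-GSP and satisfies $\alpha$-PF with*
$$\alpha=2\rho\left(\frac{\rho}{\rho-1}\right)^{\lfloor\log_2n\rfloor}\le2\rho\, n^{\log_2\frac{\rho}{\rho-1}}.$$
*For $\rho\ge2$, this is at most $2\rho\,n^{2/\rho}$.*

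*Proof.* Let $y=f(x)$, and let $C_j$ and $I_j$ refer to the run on $x$. Suppose that $x_i\notin C_j$. Then $x_i\in C_{h-1}\setminus C_h$ for some $h\le j$, so $c_h$ lies weakly between $x_i$ and $I_h$. The distance from $c_h$ to $I_h$ is $(\frac12-q)q^{h-1}=q^{h-1}/(2\rho)$. Therefore
$$|y-x_i|\ge|x_i-c_h|+\frac{q^{h-1}}{2\rho}\ge\frac{q^{j-1}}{2\rho}.\tag{1}$$
Every $y'\in I_{j-1}$ lies in $I_{h-1}$, and so satisfies
$$|y'-x_i|\le|x_i-c_h|+\frac{q^{h-1}}2\le\rho\,|y-x_i|.\tag{2}$$

We first prove group strategyproofness. Let $x'\ne x$ and $y'=f(x')$.

**Case 1 (the runs first differ in round $j$).** If every deviator had $x_i\in C_j$, then the count in $C_j$ could not rise and the count in the rejected part could not fall. The choice would then be unchanged. Hence some deviator has $x_i\notin C_j$, and (2) applies to it because $y'\in I_{j-1}$.

**Case 2 (the runs agree in every round).** If some deviator has $x_i\notin C_k$, then (2) applies with $j=k$. Otherwise the only deviator is the single agent in $C_k$. It already receives its preferred endpoint of $I_k$, and $y'$ is also an endpoint of $I_k$.

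We now prove fairness. By the triangle inequality, it suffices to show that every nonempty $S\subseteq N$ has a member at distance at least $\frac{|S|}{\alpha n}$ from $y$. Let $j\in\{1,\dots,k\}$ be the largest index with $|S|\le n/2^{j-1}$. If some member of $S$ is outside $C_j$, then by (1) its distance is at least
$$\frac{q^{j-1}}{2\rho}\ge\frac{(2q)^{j-1}|S|}{2\rho n}\ge\frac{|S|}{\alpha n}.$$
Otherwise $|S|\le n/2^j$, so $j=k$ and $S$ consists of the single agent in $C_k$. Its distance is at least $q^k/2\ge(2q)^k/(2n)\ge\frac1{\alpha n}$.

The last statement of the theorem follows from $-\log_2(1-s)\le2s$ for $s\in[0,\frac12]$. ∎

### 4.3 Nearly Strategyproof Mechanisms

As $\rho\to1$, the guarantee in Theorem 2 worsens by a factor of order $1/(\rho-1)$ each time $n$ doubles. We show that this rate is optimal. The proof uses a robust form of the two-agent impossibility, in which one of the two agents can be left with almost no influence.

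**Lemma 3.** *Let $I$ be a compact interval and $g:I^2\to I$. Suppose that neither of the two agents can increase its utility by more than $e$ by misreporting. Then one agent's report can be fixed so that all outcomes available to the other lie in an interval of length at most $10e$.*

**Theorem 3.** *Let $\rho>1$ and $k=\lfloor\log_2n\rfloor$, and let $f$ satisfy $\alpha$-IFS. Set $r=\rho$ if $f$ is $\rho$-GSP, and $r=\rho^{n/2}$ if $f$ is only $\rho$-SP. Then $\alpha\ge(20r(r-1))^{-k}$.*

*Proof.* A set of at most $n/2$ co-located agents cannot multiply their common utility by more than $r$ through any joint misreport. Under $\rho$-GSP this is immediate. Under $\rho$-SP it follows by changing their reports one at a time.

Say that a set $T$ of agents is *confined to length $L$* if the other reports can be fixed so that, whatever $T$ reports, the facility stays in a fixed closed interval $I\subseteq[0,1]$ of length at most $L$. Any set of $2^k$ agents is confined to length $1$.

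Suppose $T$ is confined to length $L$ and $|T|$ is even. Split $T$ into equal halves $T_1$ and $T_2$. For $v,w\in I$, let $g(v,w)$ be the outcome when all of $T_1$ report $v$ and all of $T_2$ report $w$. Utilities within $I$ are at most $L$, so $g$ satisfies the hypothesis of Lemma 3 with $e=(r-1)L$.

After possibly exchanging the halves, we can thus fix $w$ so that all values $g(\cdot,w)$ lie in a subinterval of $I$ of length at most $10e$. If $T_1$ is located at its midpoint $z$, then the facility is within $5e$ of $z$. Any other reports by $T_1$ therefore leave the facility within $5re$ of $z$. Hence $T_1$ is confined to length $10r(r-1)L$.

After $k$ steps, a single agent is confined to length $(10r(r-1))^k$. Placing it at the midpoint of its interval gives $\frac1{\alpha n}\le\frac12(10r(r-1))^k$. The theorem follows since $n<2^{k+1}$. ∎

Combining Theorems 2 and 3 gives the following.

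**Corollary 3.** *Let $k=\lfloor\log_2n\rfloor$, and consider any of the three fairness axioms.*

- *For fixed $n\geq 2$ and $\rho\to1$, the optimal $\alpha$ for $\rho$-SP mechanisms is $\Theta((\rho-1)^{-k})$.*
- *For all $n\ge2$ and $1<\rho\le2$, the optimal $\alpha$ for $\rho$-GSP mechanisms lies between $\big(\frac1{40(\rho-1)}\big)^k$ and $4\big(\frac2{\rho-1}\big)^k$.*

## 5 Extension: Near-Optimal Proportional Fairness

With $\rho=\Theta(\log n)$, Theorem 2 gives only $\alpha=O(\log n)$. Counting reports does not account for a large group just outside the selected interval. We now bring $\alpha$ down to $2+\epsilon$ by tracking how far each group's claim to space extends.

Fix $\epsilon\in(0,1]$ and let $\delta=\frac1{(2+\epsilon)n}$. For an interval $H$, write $\#H$ for the number of reports in $H$. For $z\in[0,1]$, define the rightward and leftward *overflows*
$$A(z)=\max_{t\le z}\big(\delta\,\#[t,z]-(z-t)\big),\qquad B(z)=\max_{t\ge z}\big(\delta\,\#(z,t]-(t-z)\big).$$
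Both are nonnegative. We call $y$ *safe* if $A(y)=B(y)=0$. For $m\ge0$, let
$$G_m(z)=z-2\delta\,\#[0,z]+\max\{A(z),m\}-\max\{B(z),m\},$$
and write $G=G_0$. Note that $|G_m(z)-G(z)|\le m$.

**Lemma 4.** *Safe points satisfy $(2+\epsilon)$-PF and form a closed set. The function $G$ is 1-Lipschitz, with $G(0)\le0$ and $G(1)\ge\epsilon/3$. If $a<b$ and $G(a)<G(b)$, then $[a,b]$ contains a safe point.*

A binary search on $G$ therefore finds a fair location. However, agents near the facility can change the overflow at a distant point, and so could steer the search. Truncating the overflows at $m$ prevents this.

**Lemma 5.** *Let $m>0$ and let $y$ be safe for $x$. Suppose that every deviator from $x$ to $x'$ has $|x_i-y|<m$. On passing from $x$ to $x'$, the value $G_m(c)$ does not decrease if $c\ge y+m$, and does not increase if $c\le y-m$.*

Let $k=\lceil\log_2n\rceil$ and $\tau=13k/\epsilon$.

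**Overflow Halving mechanism**

- Set $[a,b]=[0,1]$, $L=0$ and $U=\epsilon/3$.
- Repeat $k$ times:
  - Set $c=(a+b)/2$, $m=(b-a)/\tau$ and $\theta=(L+U)/2$.
  - If $G_m(c)\ge\theta$, set $b=c-m$ and $U=\theta-2m$.
  - Otherwise, set $a=c+m$ and $L=\theta+2m$.
- Output the leftmost safe point of $[a,b]$.

**Theorem 4.** *For every $\epsilon\in(0,1]$, the **Overflow Halving mechanism** is well defined, satisfies $(2+\epsilon)$-PF, and is $\rho$-GSP with $\rho=1+13\lceil\log_2n\rceil/\epsilon$.*

*Proof.* We first show that $G(a)\le L$ and $G(b)\ge U$ throughout. This holds initially by Lemma 4. If $G_m(c)\ge\theta$, then $G(c)\ge\theta-m$, and so $G(c-m)\ge\theta-2m$. The other update is symmetric.

After $j$ rounds, $b-a=(\frac12-\frac1\tau)^j\in(0,2^{-j}]$. Let $w_j$ be the value of $U-L$ at that time. Then
$$w_j\ge\frac{w_{j-1}}2-\frac{2\cdot2^{-(j-1)}}{\tau},$$
which gives
$$2^kw_k\ge\frac\epsilon3-\frac{4k}\tau=\frac\epsilon3-\frac{4\epsilon}{13}>0.$$
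Thus $G(a)<G(b)$ at the end. By Lemma 4, the output exists and satisfies $(2+\epsilon)$-PF.

We now prove group strategyproofness. Let $x'\ne x$, $y=f(x)$ and $y'=f(x')$. Suppose that every deviator gains more than a factor $\rho=1+\tau$. By the triangle inequality, every deviator $i$ has
$$|y'-y|>\tau\,|y-x_i|\ge\tau\delta.\tag{3}$$

**Case 1 (the runs agree in every round).** Here $|y'-y|\le2^{-k}\le\frac1n\le3\delta\le\tau\delta$, contradicting (3).

**Case 2 (the runs differ in some round).** Consider the first such round. Both runs have the same values of $a,b,c,m$ and $\theta$ there, as these depend only on the earlier decisions. Since $y,y'\in[a,b]$, inequality (3) shows that every deviator has $|y-x_i|<m$.

If $G_m(c)\ge\theta$ under $x$, then $c\ge y+m$, and Lemma 5 gives $G_m(c)\ge\theta$ under $x'$. If $G_m(c)<\theta$ under $x$, then $c\le y-m$, and Lemma 5 gives $G_m(c)<\theta$ under $x'$. Either way the runs make the same decision, a contradiction. ∎

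By Corollary 2 and the inequality $\ln(1+\epsilon/2)\le\epsilon/2$, for fixed $\epsilon$ and large $n$ this value of $\rho$ is within a factor $O(\log\log n)$ of optimal. This remains so even if we ask only for IFS and single-agent incentives.

## 6 Discussion

We have turned the incompatibility between strategyproofness and proportional fairness into a quantitative trade-off. At the optimal fairness level $\alpha=2$, a linear gain from misreporting is unavoidable. Any fixed slack in $\alpha$ reduces the gain to $O(\log n)$, but no fixed slack makes it constant.

The main open question is whether constant $\alpha$ requires $\rho=\Omega(\log n)$. Lemma 1 saves a $\Theta(1/\rho)$ fraction of the agents while changing scale by a factor $\Theta(\rho)$. Our mechanisms give up a $\Theta(1/\rho)$ fraction of the space each time they change scale by a factor of about two. This difference accounts for the remaining gap. It is also open whether the second part of Corollary 3 holds for $\rho$-SP mechanisms uniformly in $n$. Finally, the same trade-off could be studied in the hybrid model of Lam et al. [2023], where some agents want the facility nearby.

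## A Proof of Lemma 3

Translate so that $I=[0,L]$, and set
$$a=g(L,L),\qquad \mu=g(0,L),\qquad b=g(0,0).$$
An agent at $0$ prefers larger outcomes and an agent at $L$ prefers smaller ones. The hypothesis therefore gives, for all $v,w\in I$,
$$g(v,L)\in[a-e,\mu+e],\qquad g(0,w)\in[\mu-e,b+e],\qquad g(v,w)\in[a-2e,b+2e].$$
If $\mu-a\le8e$ or $b-\mu\le8e$, we are done. Suppose that both differences exceed $8e$, and let
$$v=\frac{2a+\mu+b}4,\qquad w=\frac{a+\mu+2b}4.$$

At the profile $(v,L)$, agent 1 can obtain $a$, so $|g(v,L)-v|\ge v-a-e$. If $g(v,L)\ge v$, then
$$g(v,L)\ge2v-a-e=\frac{\mu+b}2-e>\mu+e,$$
which is impossible. Hence $g(v,L)\le a+e$.

At the profile $(v,w)$, agent 2 can obtain $g(v,L)$, so $|g(v,w)-w|\ge w-a-2e$. If $g(v,w)\ge w$, then
$$g(v,w)\ge2w-a-2e=b+\frac{\mu-a}2-2e>b+2e,$$
which is also impossible. Hence $g(v,w)\le a+2e$.

Reflecting the interval and exchanging the agents swaps the roles of $a$ and $b$, and those of $v$ and $w$. The same argument then gives $g(v,w)\ge b-2e$. Thus $b-a\le4e$, contradicting $b-a>16e$. ∎

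## B Proof of Lemma 4

A point $y$ is safe exactly when
$$\delta\,\#[t,y]\le y-t\ \text{ for all }t\le y,\qquad\delta\,\#(y,t]\le t-y\ \text{ for all }t\ge y.\tag{4}$$
Equivalently, no agent is at $y$, and the $s$-th nearest agent on each side is at distance at least $s\delta$, for every $s$. Safe points are thus at least $\delta$ from all agents, and these conditions pass to limits. Hence the safe set is closed.

Let $y$ be safe and let $S$ be a set of agents with range $r=\max_{j\in S}x_j-\min_{j\in S}x_j$. If $S$ lies on one side of $y$, its farthest member is at distance at least $\delta|S|$, so every member is at distance at least $\delta|S|-r$. If $S$ has members on both sides, adding the bounds for the two sides gives $r\ge\delta|S|$, and the PF inequality holds trivially. So $y$ satisfies $(2+\epsilon)$-PF.

Between reported locations, $A$ and $B$ are continuous and piecewise linear. The slope of $A$ is $-1$ where $A>0$, and the slope of $B$ is $+1$ where $B>0$. As $z$ passes a location with $s$ reports, $\#[0,z]$ rises by $s$, $A$ rises by $s\delta$, and $B$ falls by $s\delta$. These jumps cancel in $G$. Hence $G$ is continuous and piecewise linear, with slope
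$$1-\mathbf 1[A(z)>0]-\mathbf 1[B(z)>0]$$
outside a finite set. It follows that $G$ is 1-Lipschitz. If $G(a)<G(b)$, then the slope is positive somewhere in $[a,b]$, and such a point is safe.

Finally, $A(0)=\delta\,\#\{0\}$ gives $G(0)\le0$, and $B(1)=0$ gives
$$G(1)\ge1-2n\delta=\frac{\epsilon}{2+\epsilon}\ge\frac\epsilon3.\qquad∎$$

## C Proof of Lemma 5

Keep $\delta$ fixed, and regard $G_m(c)$ as a function of an arbitrary multiset of reports. Adding one report lowers $G_m(c)$ by an amount in $[0,2\delta]$:

- A report at most $c$ raises $\#[0,c]$ by one, raises $\max\{A(c),m\}$ by an amount in $[0,\delta]$, and leaves $B(c)$ unchanged.
- A report above $c$ changes only $\max\{B(c),m\}$, raising it by an amount in $[0,\delta]$.

We pass from $x$ to $x'$ by deleting the reports of the $s$ deviators and then adding their new reports.

**Case 1 ($c\ge y+m$).** The deleted reports are all below $y+m\le c$. Deleting them lowers $\#[0,c]$ by $s$ and leaves $B(c)$ unchanged. We claim that $\max\{A(c),m\}$ is also unchanged.

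In the maximum defining $A(c)$, the terms with $t\ge y+m$ involve no deleted report. By (4), the terms with $t\le y$ are at most $0$. For $y<t<y+m$, (4) gives
$$\delta\,\#[t,c]-(c-t)\le(c-y)-(c-t)<m.$$
So every term that can change is below $m$, and deletion only lowers it. This proves the claim.

Deletion therefore raises $G_m(c)$ by exactly $2\delta s$. Adding the $s$ new reports lowers it by at most $2\delta s$, so $G_m(c)$ does not decrease overall.

**Case 2 ($c\le y-m$).** The deleted reports are all above $y-m\ge c$, so $\#[0,c]$ and $A(c)$ are unchanged. In the maximum defining $B(c)$, the terms with $t\le y-m$ involve no deleted report. By (4), the terms with $t\ge y$ are at most $0$. For $y-m<t<y$, (4) gives
$$\delta\,\#(c,t]-(t-c)\le(y-c)-(t-c)<m.$$
Deletion therefore leaves $\max\{B(c),m\}$, and hence $G_m(c)$, unchanged. Adding the new reports cannot raise $G_m(c)$. ∎
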